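\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Adaptive Damping and Restarts: Lower Bounds in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much damped Hamiltonian dynamics can gain on $\alpha$-strongly convex objectives when its scalar, non-negative damping is chosen from what has been seen along the trajectory. The best constant damping gives the rate $e^{-\sqrt{2\alpha}\,t}$. In a fixed dimension $d$, adaptive restarts can terminate on quadratics and converge superexponentially on every $C^2$ objective. We show that almost none of this gain survives if the gradient is only Lipschitz. For all large $d$ and every deterministic rule, we construct one objective on $\R^d$ whose relative error is at least $\frac15\exp(-(1+C\frac{\log d}{d})\sqrt{2\alpha}\,t)$ at all times. The same bound holds, with $t=n/\sqrt L$, for Nesterov's method with adaptive momentum in $[0,1]$ and steps at most $1/L$, once $L/\alpha$ exceeds a fixed power of $d$. Randomized rules obey an asymptotic bound with a larger correction, which still vanishes as $d\to\infty$. Already in the plane, no rule is superexponential on every objective.
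\end{abstract}

\section{Introduction}
Accelerated methods for the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
with $f$ an $\alpha$-strongly convex function, are often understood through the motion of a particle with friction,
\begin{equation}\label{dynamics}
\dot x=v,\quad \dot v=-\gamma v-\nabla f(x),\quad v(0)=0.
\end{equation}
This picture goes back to Polyak \cite{polyak}, and it was connected with Nesterov's method \cite{nesterov} in \cite{su,wilson}. Siegel \cite{siegel} derives a range of accelerated methods from \eqref{dynamics} with $\gamma=2\sqrt\alpha$, for which a Lyapunov function gives the rate $e^{-\sqrt\alpha\,t}$. He explains this value as the critical damping of the slowest mode of a quadratic, and he points to adaptive damping as the alternative when $\alpha$ is unknown.

Constant damping is now well understood. Aujol, Dossal and Rondepierre \cite{aujol} showed that $\gamma=3\sqrt{\alpha/2}$ raises the exponent to $\sqrt{2\alpha}$, and a discrete counterpart is given in \cite{dobson}. Matching examples with Lipschitz gradient are constructed in \cite{pokutta} for the standard tuning of Nesterov's method, and in \cite{pasechnyuk} for every constant damping and for momentum methods with constant coefficients. These examples are sums of spirals and rely on time invariance. So does the lower bound of \cite{muehlebach}, which linearizes the dynamics at the minimizer. However, many methods vary the damping as they run, by restarts \cite{odonoghue,su,wang}, by feedback \cite{attouch,maier}, or at random \cite{fu}.

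The usual tool against adaptive methods is oracle complexity \cite{nemirovski,droritaylor,drori}, where the dimension grows with the number of iterations. It is of little help when $d$ is fixed. If $\nabla f$ is $L$-Lipschitz and $\kappa=L/\alpha$, cutting plane methods reach relative error $\delta$ with $O(d\log(\kappa/\delta))$ gradients \cite{nemirovski}, while a trajectory of \eqref{dynamics} evaluates a continuum of them. Quadratic examples fail as well, since $d$ well-timed restarts solve them exactly.

Our main contribution is a lower bound which holds in a fixed dimension and for all time. We allow any non-negative scalar damping, including restarts, which depends only on the behavior of $f$ near the points already visited. For large $d$, no deterministic rule of this kind improves the worst-case exponent $\sqrt{2\alpha}$ by more than a factor $1+O(\log d/d)$. Thus the exponent in \cite{siegel} can be multiplied by $\sqrt2$, and adaptivity adds a vanishing amount to this. We know of no earlier bound of this kind for adaptive damping in fixed dimension.

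The objective is a chain of quadratic pieces, each of which reveals one new direction. Such chains are used by Drori and Taylor \cite{droritaylor}, and choosing the directions in response to the method is the resisting oracle of \cite{nemirovski}. The new step is to run an infinite chain in finitely many dimensions. We confine each piece to a bounded range of distances from the minimizer, so that its direction can be used again. We must then control a particle which has kept its energy, and which leaves and returns at high speed along directions it has already learned.

Section \ref{equations} defines damping rules and recalls the upper bound. Section \ref{intuition} shows what adaptivity achieves on $C^2$ objectives and motivates the construction, which is carried out in Section \ref{continuous}. We adapt the argument to discrete momentum methods in Section \ref{discrete} and to randomized rules in Section \ref{stochastic}. Section \ref{planar} treats the plane, and we end with some open questions.

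\section{The Differential Equations}\label{equations}
Let $\F_\alpha(\R^d)$ be the set of $\alpha$-strongly convex functions on $\R^d$ with Lipschitz gradient, and write $x^*$ for the minimizer. Multiplying $f$ by a constant only rescales time, so in each proof we may fix a convenient value of $\alpha$.

\subsection{Damping Rules}
To include restarts, we describe the damping by a measure.
\begin{definition}
A damped trajectory of $f$ is a curve $x(t)=x_0+\int_0^tv(r)\,dr$, $t\ge0$, such that
\begin{equation}\label{velocity}
v(t)=-\int_0^te^{-\Gamma([r,t))}\nabla f(x(r))\,dr
\end{equation}
for some Borel measure $\Gamma$ on $[0,\infty)$ with values in $[0,\infty]$.
\end{definition}
The measure $\gamma(t)\,dt$ gives \eqref{dynamics}, and an atom of infinite mass resets the velocity to zero.

\begin{definition}
A damping rule assigns a damped trajectory $x^f$ to each $f\in\F_\alpha(\R^d)$ and each starting point, subject to the following condition. If $f$ and $g$ agree in a neighborhood of $x^f(t)$ for every $t<T$, then, from the same starting point, $x^f=x^g$ on $[0,T]$.
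\end{definition}
A rule may use $\alpha$, $d$, its whole history, and all derivatives of $f$ along its path. The benchmark is the following rate, which is due to \cite{aujol}. We include a short proof.

\begin{theorem}\label{upper}
If $f\in\F_\alpha(\R^d)$ and $\gamma=3\sqrt{\alpha/2}$, then
$$f(x(t))-f(x^*)\le 6e^{-\sqrt{2\alpha}\,t}(f(x_0)-f(x^*)).$$
\end{theorem}
\begin{proof}
Take $\alpha=2$, $x^*=0$ and $f(x^*)=0$. Then $g=f-\|x\|^2$ is convex and non-negative. The point $z=x+v/2$ satisfies $\dot z=-z-\nabla g(x)/2$, so $V=g(x)+2\|z\|^2$ satisfies
$$\dot V=-2\langle\nabla g(x),x\rangle-4\|z\|^2\le-2V.$$
Hence $V\le2f(x_0)e^{-2t}$. Integrating $\dot x=2(z-x)$ gives $\|x\|\le2\sqrt{f(x_0)}\,e^{-t}$, and $f\le V+\|x\|^2$.
\end{proof}

\subsection{Motion Over Short Times}
Our lower bounds use just two properties of a rule. We state them for a time set $\T$ and a step size $s$, so that they also cover Section \ref{discrete}, where $\T=\frac s2\mathbb N_0$. For damping rules, $\T=[0,\infty)$ and $s=0$. All times below belong to $\T$.
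\begin{itemize}
\item[(I)] For each $\sigma$ there are a non-decreasing function $b\ge0$ and non-negative measures $\mu_t$ on $\T\cap[\sigma,t)$, of mass at most $\frac12(t-\sigma+2s)^2$, such that
\begin{equation}\label{representation}
x(t)=x(\sigma)+b(t)v(\sigma)-\int\nabla f(x(r))\,d\mu_t(r),\qquad t\ge\sigma.
\end{equation}
\item[(II)] If $f$ and $g$ agree near $x^f(t)$ for every $t<T$, then the two trajectories have the same $x(t)$ and $v(t)$ for $t\le T$.
\end{itemize}
To obtain (I), split the integral \eqref{velocity} at $\sigma$ and integrate in time. For (II), note that \eqref{velocity} is left-continuous, so $v(t)$ is the left derivative of $x$ when $t>0$.

A first consequence is that the particle cannot go far away and come back quickly, whatever its speed.

\begin{lemma}\label{return}
Suppose that $\|\nabla f(x)\|\le G\|x-x^*\|$ for all $x$, that $\sigma\le t'$, and that $G(t'-\sigma+2s)^2\le\frac12$. If $x(\sigma)$ and $x(t')$ are within distance $\rho$ of $x^*$, then $\|x(t)-x^*\|\le2\rho$ for $\sigma\le t\le t'$.
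\end{lemma}
\begin{proof}
Let $M$ be the largest value of $\|x(t)-x^*\|$ on this interval. There the integral in \eqref{representation} has norm at most $M/4$. The point $x(\sigma)+b(t)v(\sigma)$ lies on the segment from $x(\sigma)$ to $x(\sigma)+b(t')v(\sigma)$, and both ends of this segment are within $\rho+M/4$ of $x^*$. Thus $M\le\rho+M/2$.
\end{proof}

\section{Intuition Behind the Lower Bound}\label{intuition}
We first explain why harmonic oscillators cannot give the bound. An undamped mode with eigenvalue $\lambda$, released from rest, is at equilibrium at time $\pi/(2\sqrt\lambda)$, and a restart at that moment removes it for good. Restart times of this form are used for quadratics in \cite{wang}. In a fixed dimension they have the following consequence.

\begin{theorem}\label{smooth}
For every $d$ there is a damping rule which reaches the minimizer of each quadratic in $\F_\alpha(\R^d)$ by time $d\pi/(2\sqrt\alpha)$, and which satisfies $t^{-1}\log(f(x(t))-f(x^*))\to-\infty$ for each $f\in\F_\alpha(\R^d)\cap C^2$.
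\end{theorem}
\begin{proof}
The rule repeats the following cycle from rest at a point $p$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\nabla^2f(p)$, or set them all to $\alpha$ if the Hessian does not exist. For each $i$, move without damping for time $t_i=\pi/(2\sqrt{\lambda_i})$ and restart. Then use the damping of Theorem \ref{upper} for time $\log(12)/\sqrt{2\alpha}$ and restart.

Cycles have bounded length. Since the energy never increases, $f\le f(p)$ throughout a cycle, and the last phase at least halves the error. So $p\to x^*$. If $f\in C^2$ and $A=\nabla^2f(x^*)$, then $\nabla f(x)=A(x-x^*)+o(\|p-x^*\|)$ during the cycle. The undamped phases therefore end at
$$x^*+\prod_{i=1}^d\cos(t_i\sqrt A)\,(p-x^*)+o(\|p-x^*\|).$$
On the $i$-th eigenvector of $A$ the $i$-th factor tends to zero. Hence the ratio of the errors of successive cycles tends to zero. For a quadratic, both the product and the remainder vanish in the first cycle.
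\end{proof}

A hard objective must therefore keep changing shape as we approach $x^*$. Here is the idea, with errors ignored. Take $\alpha\approx1$, a small $\eps$, and $q=1-\eps$. The minimizer is $\sum_nq^ne_n$ for unit vectors $e_n$. The $n$-th piece of the objective pushes along $e_n$ with force $q^n/\eps$, and the next piece appears only after the particle has moved $\eps q^n$ in this direction. If $e_n$ is orthogonal to the current velocity, this takes time at least $\sqrt2\,\eps$, with or without damping. Each piece lowers the error by the factor $q^2\approx e^{-2\eps}$, which gives the exponent $\sqrt2$. If only about $\eps^{-1}\log(1/\eps)$ pieces matter at each scale, then a comparable number of dimensions should suffice.

\section{Lower Bounds for the Continuous Dynamics}\label{continuous}
We now state the main result.

\begin{theorem}\label{main}
There are absolute constants $C$ and $d_0$ with the following property. For every $\alpha>0$, $d\ge d_0$ and damping rule, there is an $f\in\F_\alpha(\R^d)$ with $x^*\ne0$ such that the trajectory from $x_0=0$ satisfies
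$$f(x(t))-f(x^*)\ge\frac15\exp\left(-\Big(1+C\frac{\log d}{d}\Big)\sqrt{2\alpha}\,t\right)(f(x_0)-f(x^*))\quad\text{for all }t\ge0.$$
The function $f$ is $C^\infty$ away from $x^*$, has minimum value $0$, and has condition number at most $d^{31}$.
\end{theorem}

We make two remarks before the proof. By Theorem \ref{upper}, the constant $\sqrt2$ cannot be lowered. By Theorem \ref{smooth}, we cannot require $f$ to be $C^2$ at $x^*$. The proof shows, however, that on any bounded time interval the same estimate holds for a $C^\infty$ objective in the same dimension.

\subsection{The Objective}
Let $\eps>0$ be smaller than a suitable absolute constant. Terms $o(1)$ and $O(\cdot)$ refer to $\eps\to0$ and are uniform in everything else. We set
$$\alpha=q=1-\eps,\qquad R=\eps^{-4},\qquad m=\Big\lceil\frac6\eps\log\frac1\eps\Big\rceil,\qquad F=\frac{q+1/2}{1-q^2}-31.$$
Then
\begin{equation}\label{constants}
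\tfrac12\eps^6\le q^m\le\eps^6,\qquad \frac1{2(1-q^2)}+F=\frac1\eps-31.
\end{equation}
Call a sequence of unit vectors $e_0,e_1,\dots$ in $\R^d$ \emph{admissible} if $e_i\perp e_j$ whenever $0<|i-j|\le m$. Given such a sequence, put
$$c_n=\sum_{i<n}q^ie_i,\qquad x^*=\lim_nc_n,\qquad \xi_n(x)=q^{-n}\langle e_n,x-c_n\rangle,$$
and let $D_n$ be the closed ball of radius $4Rq^n$ about $c_n$. These balls are nested, and $\|x^*-c_n\|\le q^n/\eps$. Hence
\begin{equation}\label{balls}
\|x-x^*\|\le5Rq^{n+1}\ \text{ if }x\in D_n,\qquad \|x-x^*\|\ge3Rq^n\ \text{ if }x\notin D_n.
\end{equation}

Fix a smooth function $\theta$ on $[0,\infty)$ which vanishes on $[0,1]$, such that $\theta''$ is non-decreasing and equals $1$ on $[3/2,\infty)$. Write $\Theta(r,\rho)=\rho^2\theta(r/\rho)$. The pieces of the objective are
\begin{equation}
\phi_n(x)=\frac12\|x-c_n\|^2-\eps\,\Theta(\|x-c_n\|,Rq^n)+q^{2n}\Big(F-\frac{\xi_n(x)}\eps\Big).
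\end{equation}
The term with $\Theta$ will hide a piece far from $x^*$, and the $-31$ in $F$ will hide it close to $x^*$. Since $\theta''(u)$ and $\theta'(u)/u$ lie in $[0,1]$, we have $\alpha I\preceq\nabla^2\phi_n\preceq I$ and
\begin{equation}\label{gradient}
\nabla\phi_n(x)=\lambda_n(x)(x-c_n)-\frac{q^n}\eps e_n,\qquad \alpha\le\lambda_n(x)\le1.
\end{equation}

\begin{lemma}\label{comparison}
The inequality
\begin{equation}\label{hidden}
\phi_{n+1}(x)<\phi_n(x)-\eps q^{2n}
\end{equation}
holds if $x\notin D_n$. It also holds if $\xi_n(x)<\eps(1-70\eps)$ and $\xi_{n+1}(x)>-\eps^2$.
\end{lemma}
\begin{proof}
Let $r_n=\|x-c_n\|$ and $J=\Theta(r_{n+1},Rq^{n+1})-\Theta(r_n,Rq^n)$. We have $\frac12(r_n^2-r_{n+1}^2)=q^{2n}(\xi_n-\frac12)$ and $(1-q^2)F\ge q+\frac12-62\eps$. This gives
\begin{equation}\label{difference}
\phi_n-\phi_{n+1}-\eps q^{2n}\ge q^{2n}\Big(q-63\eps-\frac q\eps\xi_n+\frac{q^2}\eps\xi_{n+1}\Big)+\eps J.
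\end{equation}
The function $\theta'$ is convex and vanishes on $[0,1]$, so $2\theta(u)\le(u-1)\theta'(u)$. With $u=r/\rho$, it follows that
$$\partial_r\Theta=\rho\theta'(u),\qquad\partial_\rho\Theta=\rho(2\theta(u)-u\theta'(u))\le-\rho\theta'(u).$$
On the segment from $(r_n,Rq^n)$ to $(r_{n+1},Rq^{n+1})$, the variable $r$ changes by at most $q^n$ and $\rho$ decreases by $R\eps q^n$. So $J$ is at least $(R\eps-1)q^n$ times the minimum of $\rho\theta'(u)$ on this segment. In particular $J\ge0$. Under the second hypothesis the bracket in \eqref{difference} exceeds $(70q-64)\eps>0$, which proves that case.

If $x\notin D_n$, then $\rho\theta'(u)\ge r-\frac32\rho\ge r_n/2$ on the segment. Thus $\eps J\ge\frac12(\eps^{-2}-\eps)q^nr_n$. This exceeds $3q^nr_n/\eps$, which bounds the terms containing $\xi_n$ and $\xi_{n+1}$.
\end{proof}

We combine the pieces by a smoothed maximum. Fix a smooth convex $\chi$ on $\R$ which vanishes on $(-\infty,0]$, is positive elsewhere, and has $\chi(1)=1$. For $0\le n\le\infty$ define
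\begin{equation}\label{objective}
f_n(x)=\inf\Big\{y:\ \sum_{i\le n}\chi\Big(\frac{\phi_i(x)-y}{\eps q^{2i}}\Big)\le1\Big\},\qquad f=f_\infty.
\end{equation}
The function $f_n$ depends only on $e_0,\dots,e_n$, and
\begin{equation}\label{sandwich}
\sup_{i\le n}(\phi_i-\eps q^{2i})\le f_n\le\sup_{i\le n}\phi_i.
\end{equation}
We call piece $i$ \emph{active} at $x$ if $\phi_i(x)>f(x)$. Finally, define the closed sets
$$Z_j=\big\{x\in D_j:\ \xi_j(x)\ge\eps(1-70\eps),\text{ or }|\xi_i(x)|\ge\eps^2\text{ for some }j<i\le j+m\big\}.$$

\begin{lemma}\label{properties}
For every admissible sequence the following hold.
\begin{itemize}
\item[(a)] $f(x^*)=0$, $f(x)\ge\frac\alpha2\|x-x^*\|^2$, and $0<f(0)\le1/\eps$.
\item[(b)] $D_{j+m}\subset Z_j$. Outside $Z_j$, no piece $i>j$ is active, $f_n=f$ for all $n\ge j$, and $f\ge\frac{2}{9\eps}q^{2j}$.
\item[(c)] At $x\ne x^*$, the function $f$ is smooth and $\nabla f(x)$ is a convex combination of the gradients of the active pieces. If piece $i$ is active, then $\|x-x^*\|\ge10\eps q^i$. Moreover, $\|\nabla f(x)\|\le\|x-x^*\|/(4\eps^2)$.
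\item[(d)] Every $f_n$ belongs to $\F_\alpha(\R^d)$, and $\nabla f$ is $\eps^{-31}$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vector $q^{-n}(x^*-c_n)$ is the orthogonal sum $\sum_{i=0}^mq^ie_{n+i}$ plus a remainder of norm at most $\eps^5$. Its squared norm is therefore $(1-q^2)^{-1}+o(1)$, and $\xi_n(x^*)=1+O(\eps^5)$. In particular $x^*\ne0$. By \eqref{constants},
\begin{equation}\label{slack}
\phi_n(x^*)=(-31+o(1))q^{2n}\le-30q^{2n}.
\end{equation}
Since $\Theta(r,\rho)\le r^2/2$, we also have $\liminf_n\phi_n(x)\ge\frac\alpha2\|x-x^*\|^2$. The first two claims now follow from \eqref{sandwich}. In the same way, $\|c_n\|^2\le(1-q^2)^{-1}+o(1)$. The term $q^{2n}\xi_n(0)/\eps$ vanishes for $n\le m$ and is $O(\eps^4)$ for $n>m$. So $\phi_n(0)\le1/\eps$ for all $n$.

(b) Let $x\in D_j\setminus Z_j$. For $j<i\le j+m$ we have $\langle e_i,c_{j+m+1}-x\rangle=q^i(1-\xi_i(x))$. Bessel's inequality and $\|x^*-c_{j+m+1}\|\le\eps^5q^j$ give
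$$\|x-x^*\|^2\ge(1-o(1))\frac{q^{2j}}{2\eps}.$$
By \eqref{balls} this also holds for $x\notin D_j$, and it implies $x\notin D_{j+m}$. With (a), it gives the lower bound on $f$.

Lemma \ref{comparison} now shows that \eqref{hidden} holds for every $n\ge j$ and $x\notin Z_j$. Indeed, its second case applies when $x\in D_j$ and $n<j+m$, and its first case applies otherwise. Hence $\phi_i(x)<\phi_j(x)-\eps q^{2j}\le f_j(x)$ for all $i>j$. These terms of \eqref{objective} vanish at $y=f_j(x)$, which proves the remaining claims.

(c) By (b), near any $x\ne x^*$ we have $f=f_n$ for some finite $n$. Put $\eta_i=\eps q^{2i}$ and $u_i=(\phi_i-f)/\eta_i\le1$. The implicit function theorem, applied to $\sum_i\chi(u_i)=1$, shows that $f$ is smooth near $x$, with
\begin{equation}\label{derivatives}
\nabla f=\sum_i\pi_i\nabla\phi_i,\qquad
\nabla^2f=\sum_i\pi_i\nabla^2\phi_i+\frac{\sum_i\chi''(u_i)\eta_i^{-2}(\nabla\phi_i-\nabla f)^{\otimes2}}{\sum_i\chi'(u_i)\eta_i^{-1}}.
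\end{equation}
Here the weights $\pi_i$ are proportional to $\chi'(u_i)/\eta_i$ and sum to one. By \eqref{gradient},
\begin{equation}\label{piecebound}
\|\nabla\phi_i(x)\|\le\|x-x^*\|+2q^i/\eps.
\end{equation}
If $\|x-x^*\|<10\eps q^i$, then \eqref{slack} and \eqref{piecebound} give $\phi_i(x)\le(-30+20+50\eps^2)q^{2i}<0$, so piece $i$ is not active. For an active piece, \eqref{piecebound} is therefore at most $(1+\frac1{5\eps^2})\|x-x^*\|\le\|x-x^*\|/(4\eps^2)$.

(d) Subtracting $\frac\alpha2\|x\|^2$ from every piece subtracts it from $f_n$. After this subtraction, the constraint in \eqref{objective} is convex in $(x,y)$. So $f_n$ is $\alpha$-strongly convex. For finite $n$ it is smooth and equals $\phi_0-\eps$ outside $D_0$, so its gradient is Lipschitz.

It remains to bound the fraction in \eqref{derivatives}, which vanishes unless two pieces are active. Let $a$ be the smallest active index. If $i>a$ is active, then $x\in D_{i-1}$ by (b), and so
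$$10\eps q^a\le\|x-x^*\|\le5Rq^i.$$
Thus every active index has $q^i\ge\eps^5q^a$, there are at most $m$ of them, and their gradients have norm at most $6Rq^a$. The numerator is then $O(m\eps^{-30}q^{-2a})$. Since $\chi'\ge\chi$ on $(-\infty,1]$, the denominator is at least $1/\eta_a$. Hence $\|\nabla^2f\|=O(m\eps^{-29})\le\eps^{-31}$ away from $x^*$. By (c), the gradient extends continuously to $x^*$.
\end{proof}

\subsection{The Trajectory}
Fix a rule with properties (I) and (II), and a positive $\tau\in\T$ with
\begin{equation}\label{tau}
\tau+2s\le\sqrt2\,\eps(1-40\eps).
\end{equation}
Over a time $\tau$, the measures in (I) then have mass at most $\eps^2(1-72\eps)$.

Let $x$ and $x^n$ be the trajectories of $f$ and $f_n$ from the origin, and let $T_k$ be the first time at which $x$ lies in $D_k$. By (II) and Lemma \ref{properties}(b), this is also the first such time for $x^k$. So $T_k$ depends only on $e_0,\dots,e_k$.

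Fix $k$ with $T_k<\infty$, and put $t_j=T_k+(j-k-1)\tau$ for $j>k$. Let $\sigma_j$ be the first time in $[t_j,t_{j+1}]$ at which $x^{j-1}$ lies in $D_{j-1}$, or $t_{j+1}$ if there is none. Define
$$W_j=\spn\{x^{j-1}(\sigma_j)-c_j,\ v^{j-1}(\sigma_j)\},\qquad U_j=W_j+\spn\{e_{j-m},\dots,e_j\},$$
omitting negative indices. Observe that $W_j$ is determined by $e_0,\dots,e_{j-1}$, and $U_j$ by $e_0,\dots,e_j$. Writing $\Pi$ for orthogonal projection, we call $j$ \emph{good} if
\begin{equation}\label{good}
\|\Pi_{W_j}e_j\|\le\eps^{13}\quad\text{and}\quad\|\Pi_{U_j}e_i\|\le\eps^{13}\ \text{ for }j<i\le j+m.
\end{equation}
The tolerance is needed only for randomized rules.

\begin{lemma}\label{schedule}
If $k+1,\dots,k+N$ are good, then $x(t)\notin Z_j$ whenever $k<j\le k+N$ and $t_j\le t\le t_{j+1}$.
\end{lemma}
\begin{proof}
We use induction on $j$, with the following hypothesis: for every $t<\sigma_j$, all $f_n$ with $n\ge j-1$ agree near $x(t)$. It holds for $j=k+1$, since $\sigma_{k+1}=T_k$.

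By the hypothesis and (II), the trajectories $x$ and $x^{j-1}$ have the same position and velocity up to and including $\sigma=\sigma_j$. In particular, on $[t_j,\sigma)$ the particle is outside $D_{j-1}\supset Z_j$. Suppose that it meets $Z_j$ during $[\sigma,t_{j+1}]$, and let $t'$ be the first such time. Then $x(t')\in D_{j-1}$, and the definition of $\sigma_j$ gives $x(\sigma)\in D_{j-1}$ as well.

We first determine which pieces act between these times. Lemma \ref{return} with $G=1/(4\eps^2)$, together with \eqref{balls}, gives
\begin{equation}\label{near}
\|x(t)-x^*\|\le10Rq^j,\qquad \sigma\le t\le t'.
\end{equation}
By Lemma \ref{properties}(c), an active index therefore has $q^i\le\eps^{-5}q^j$, and so $i>j-m$. Before time $t'$ it also has $i\le j$, by Lemma \ref{properties}(b). For such $i$, the vectors $e_i$ and $c_j-c_i$ belong to $U_j$, and $c_j-c_i\perp e_j$. Let $Q=I-\Pi_{U_j}$. From \eqref{gradient} we obtain, along the trajectory on $[\sigma,t')$,
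\begin{equation}\label{forces}
\|Q\nabla f(x)\|\le\|Q(x-c_j)\|,\qquad|\langle e_j,\nabla f(x)\rangle|\le q^j\Big(|\xi_j(x)|+\frac1\eps\Big).
\end{equation}

Next we bound the later coordinates. The vector $w(t)=x(\sigma)-c_j+b(t)v(\sigma)$ belongs to $W_j$, so $Qw(t)=0$. By \eqref{representation} and \eqref{forces}, the maximum of $\|Q(x(t)-c_j)\|$ on $[\sigma,t']$ is at most $\eps^2$ times itself. Thus $x(t')-c_j\in U_j$. For $j<i\le j+m$ we have $c_i-c_j\perp e_i$, and so \eqref{good} gives
$$|\xi_i(x(t'))|=q^{-i}|\langle e_i,x(t')-c_j\rangle|\le11Rq^{-m}\eps^{13}<\eps^2.$$

Finally we bound the current coordinate. By \eqref{representation}, \eqref{near} and Lemma \ref{properties}(c), we have $\|w(t)\|\le14Rq^j$. Hence $|\langle e_j,w(t)\rangle|\le\eps^2q^j$ by \eqref{good}. The maximum $X$ of $|\xi_j(x(t))|$ on $[\sigma,t']$ therefore satisfies
$$X\le\eps^2+\eps^2(1-72\eps)\Big(X+\frac1\eps\Big),$$
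which implies $X<\eps(1-70\eps)$. These two bounds say that $x(t')\notin Z_j$, a contradiction.

To continue the induction, let $\sigma'$ be the first time in $[t_{j+1},t_{j+2}]$ at which $x$ lies in $D_j$, or $t_{j+2}$ if there is none. The particle avoids $Z_j$ on $[t_j,\sigma')$. Together with the hypothesis, this shows that all $f_n$ with $n\ge j$ agree near $x(t)$ for every $t<\sigma'$. By (II), $x^j=x$ on $[0,\sigma']$. Hence $\sigma_{j+1}=\sigma'$, and the hypothesis holds for $j+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\eps=30\log d/d$, so that $4m+3\le d$ for large $d$, and take equality in \eqref{tau}. We use $k=0$, for which $T_0=0$.

Choose any unit vector $e_0$. Once $e_0,\dots,e_{i-1}$ have been chosen, the spaces $W_1,\dots,W_i$ are determined. Choose a unit vector $e_i$ orthogonal to
$$e_{i-2m},\dots,e_{i-1}\quad\text{and}\quad W_{i-m},\dots,W_i,$$
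omitting undefined terms. This is possible since they span at most $4m+2$ dimensions. The resulting sequence is admissible, and every $j\ge1$ is good.

Given $t$, choose $j\ge1$ with $(j-1)\tau\le t\le j\tau$. Lemmas \ref{properties} and \ref{schedule} give
\begin{equation}\label{final}
f(x(t))\ge\frac29q^{2j}f(0)\ge\frac15q^{2t/\tau}f(0).
\end{equation}
Since $2\log(1/q)/\tau=(1+O(\eps))\sqrt{2\alpha}$, this is the claimed estimate. The condition number is at most $\eps^{-31}/\alpha\le d^{31}$.

On a bounded time interval, the smooth function $f_n$ has the same trajectory and the same values as $f$ when $n$ is large. Its minimum is at most $0$, so it satisfies the estimate on that interval too.
\end{proof}

\section{Lower Bounds for Discrete Dynamics}\label{discrete}
In this section we apply the same construction to the scheme
\begin{equation}\label{scheme}
\begin{split}
x_{n+1}&=y_n-\gamma_n\nabla f(y_n),\\
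w_{n+1}&=\beta_n\big(w_n-\gamma_n'\nabla f(y_n)\big),\\
y_{n+1}&=x_{n+1}+w_{n+1},
\end{split}
\end{equation}
with $y_0=x_0$ and $w_0=0$. A \emph{momentum rule} chooses $\gamma_n,\gamma_n'\in[0,1/L]$ deterministically from the germs of $f$ at $y_0,x_1,y_1,\dots,x_n,y_n$. It then chooses $\beta_n\in[0,1]$, and for this it may also use the germ at $x_{n+1}$.

Taking $\gamma_n'=\gamma_n$ gives Nesterov's method with arbitrary adaptive momentum, including the function and gradient restarts of \cite{odonoghue}. The scheme for smooth objectives in \cite{siegel}, at its largest step size, is the case
$$\gamma_n=\frac1L,\qquad\gamma_n'=\frac{1-p-p^2}L,\qquad\beta_n=(1+p)^{-2},\qquad p=\kappa^{-1/2},$$
which is a momentum rule when $\kappa\ge3$.

\begin{theorem}\label{discretetheorem}
There are absolute constants $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $\kappa=L/\alpha\ge d^{31}$. For every momentum rule there is an $f\in\F_\alpha(\R^d)$ with $L$-Lipschitz gradient and $x^*\ne0$ such that, from $x_0=0$,
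$$f(x_n)-f(x^*)\ge\frac15\exp\left(-\Big(1+C\frac{\log d}{d}\Big)\sqrt{\frac2\kappa}\;n\right)(f(x_0)-f(x^*))\quad\text{for all }n.$$
\end{theorem}

The rate proved in \cite{siegel} is $(1+\kappa^{-1/2})^{-n}$. With step $1/L$ and a suitable constant momentum, the exponent per iteration can be raised to $(\sqrt2-o(1))/\sqrt\kappa$ as $\kappa\to\infty$ \cite{dobson,pasechnyuk}, so our leading constant is again sharp. The restriction on the step size matters, since methods with longer steps attain the oracle exponent, which is $2/\sqrt\kappa$ to leading order \cite{droritaylor}.

\begin{proof}[Proof of Theorem \ref{discretetheorem}]
Take $\eps=30\log d/d$, rescale so that $\alpha=1-\eps$, and put $s=1/\sqrt L$. For large $d$ we have $L\ge\eps^{-31}$, and in particular $s\le\eps^2$. On $\T=\frac s2\mathbb N_0$ define
$$(x,v)(ns)=(y_n,w_n),\qquad(x,v)\big((n+\tfrac12)s\big)=\big(x_{n+1},\,w_n-\gamma_n'\nabla f(y_n)\big).$$
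Each state depends only on germs at strictly earlier times, which gives (II).

For (I), unroll \eqref{scheme} from time $\sigma$. The coefficient of $v(\sigma)$ in $x(t)$ grows by a product of $\beta$'s at each multiple of $s$, so it is non-decreasing. For $\sigma\le is<t$, the coefficient of $-\nabla f(y_i)$ is
$$\gamma_i+\gamma_i'(\beta_i+\beta_i\beta_{i+1}+\cdots),$$
with one product for each multiple of $s$ in $(is,t]$. It lies between $0$ and $s(t-is+s)$. The sum of these coefficients is at most $\int_0^{t-\sigma+2s}u\,du$, as required.

Let $\tau$ be the largest multiple of $s$ satisfying \eqref{tau}. Then $\tau=\sqrt2\,\eps(1-O(\eps))$, and the proof of Theorem \ref{main} gives \eqref{final} for all $t\in\T$. The iterate $x_n$ occurs at a time $t\le ns$, and $\sqrt{2\alpha}\,s=\sqrt{2/\kappa}$.
\end{proof}

\section{Lower Bounds for Stochastic Dynamics}\label{stochastic}
So far the objective was built by predicting the rule, which leaves open whether random restart times, as in \cite{fu}, could do better. A \emph{randomized rule} is a family of damping rules indexed by a random seed. We assume that $x^f(t)$ is jointly measurable in the seed and in $f$, where $\F_\alpha(\R^d)$ carries the topology of locally uniform convergence. The objective must now be chosen without knowing the seed. We measure progress by the exponent
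$$\Lambda(f)=\limsup_{t\to\infty}-\frac1t\log\big(f(x(t))-f(x^*)\big).$$

\begin{theorem}\label{random}
There are absolute constants $C$ and $d_0$ with the following property. For every $\alpha>0$, $d\ge d_0$ and randomized rule, there is an $f\in\F_\alpha(\R^d)$ such that, from $x_0=0$,
$$\Lambda(f)\le(1+Cd^{-1/32})\sqrt{2\alpha}\quad\text{almost surely}.$$
\end{theorem}

We choose the directions at random, as is done for oracle lower bounds in \cite{woodworth}. In a fixed dimension we cannot expect \eqref{good} to hold forever. We therefore work in blocks, and use the following lemma to absorb the blocks which fail.

\begin{lemma}\label{blocks}
Let $S_0\le S_1\le\cdots$ be random times in $[0,\infty]$ such that $f(x(t))-f(x^*)\ge ca^\ell$ for $t<S_\ell$, where $c>0$ and $0<a<1$. Suppose that there are a filtration $\mathcal G_\ell$ and events $E_\ell\in\mathcal G_{\ell+1}$ with $\mathbb P(E_\ell\mid\mathcal G_\ell)\ge p>0$, such that $S_{\ell+1}\ge S_\ell+\Delta$ on $E_\ell$, where $\Delta>0$. Then $\Lambda(f)\le\log(1/a)/(p\Delta)$ almost surely.
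\end{lemma}
\begin{proof}
The strong law for bounded martingale differences shows that the events $E_\ell$ occur with lower density at least $p$. Hence $\liminf S_\ell/\ell\ge p\Delta$. For any $0<p'<p$ and all large $t$, we then have $t<S_\ell$ with $\ell=\lceil t/(p'\Delta)\rceil$. Apply the lower bound on the error and let $p'\to p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
Take $\eps=d^{-1/32}$, $N=\lceil m/\eps\rceil$ and $M=N+m$, and take equality in \eqref{tau}. Independently of the seed, draw each $e_i$ uniformly from the unit sphere orthogonal to its $m$ predecessors, or to all of them if $i<m$. The sequence is admissible. Let $\mathcal G_\ell$ be generated by the seed and $e_0,\dots,e_{\ell M}$, and set $S_\ell=T_{\ell M}$.

For $k=\ell M$, let $E_\ell$ be the event that either $T_k=\infty$ or all of $k+1,\dots,k+N$ are good. This event belongs to $\mathcal G_{\ell+1}$. Each of its $N(m+1)$ conditions concerns the projection of some $e_i$, with $i>k$, onto a space of dimension at most $m+3$. That space is determined by the seed and the earlier directions, so the projection has conditional mean square at most $(m+3)/(d-m)$. Markov's inequality gives
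$$\mathbb P(E_\ell^c\mid\mathcal G_\ell)\le\frac{N(m+1)(m+3)}{(d-m)\eps^{26}}=O\big(\eps^2\log^3(1/\eps)\big)\le\eps.$$

We have $D_{k+M}\subset Z_j$ for $j\le k+N$. So on $E_\ell$, Lemma \ref{schedule} gives $S_{\ell+1}\ge S_\ell+N\tau$. Before time $S_\ell$ the error is at least $q^{2\ell M}$, by \eqref{balls}. Lemma \ref{blocks} now yields, almost surely,
$$\Lambda(f)\le\frac{2M\log(1/q)}{(1-\eps)N\tau}=(1+O(\eps))\sqrt{2\alpha}.$$
By Fubini's theorem, some fixed sequence of directions has this property for almost every seed.
\end{proof}

\section{Lower Bounds in the Planar Case}\label{planar}
In dimension one, adaptive damping solves every problem in bounded time. Say that $x^*=0$ and $x_0>0$. The undamped particle satisfies $\ddot x\le-\alpha x$ while $x>0$, so by Sturm comparison it reaches $x^*$ by time $\pi/(2\sqrt\alpha)$. A restart when $f'$ vanishes leaves it there. We now show that a second dimension already rules out superexponential convergence, even for well-conditioned objectives.

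\begin{theorem}\label{plane}
There is an absolute constant $C$ with the following property. For every $\alpha>0$, $d\ge2$ and deterministic or randomized damping rule, there are a starting point and an $f\in\F_\alpha(\R^d)$ of condition number at most $2$ such that $\Lambda(f)\le C\sqrt\alpha$ almost surely.
\end{theorem}
\begin{proof}
We use a simpler construction, with new values of $q$, $c_n$ and $D_n$. Fix a smooth radial cutoff $\psi$ which equals $1$ for $\|x\|\le\frac12$ and is supported in the open unit ball, with a profile independent of $d$. For a small absolute constant $\delta$ and unit vectors $e_n$, set $q=\delta/8$, $c_0=0$ and $c_{n+1}=c_n+\delta q^ne_n$. Let $D_n$ be the closed ball of radius $q^n$ about $c_n$. Define $f_0(x)=\frac12\|x\|^2$ and
$$f_{n+1}(x)=f_n(x)+\frac12\psi\Big(\frac{x-c_n}{q^n}\Big)\big(\|x-c_{n+1}\|^2-\|x-c_n\|^2\big).$$
The ball $D_{n+1}$ lies in the open ball of radius $q^n/2$ about $c_n$. By induction, $f_n=\frac12\|x-c_n\|^2$ on $D_n$.

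The last factor above is affine, with gradient $O(\delta q^n)$ and values $O(\delta q^{2n})$ on $D_n$. So the increments have Hessians of norm $O(\delta)$, supported in disjoint annuli. We fix $\delta$ so that every $\nabla^2f_n$ has its spectrum in $[\frac23,\frac43]$. The $f_n$ converge in $C^1$ to a function $f$ with $\alpha=\frac23$ and $L=\frac43$, which has minimum $0$ at $x^*=\lim c_n$ and equals $f_n$ outside $D_n$.

Start from a unit vector, and let $T_n$ be the first time at which the particle lies in $D_n$. Before $T_n$ the error is at least $q^{2n}/12$. By (II), $T_n$ is determined by the seed and $e_0,\dots,e_{n-1}$. When it is finite, so is the set $A_n=x(T_n)+\R v(T_n)$, which is a line or a point.

Let $e_n$ range over $\pm u_1,\pm u_2$, where $u_1,u_2$ are fixed orthonormal vectors. If $Q$ is the projection orthogonal to $v(T_n)$, then the average of $\operatorname{dist}(c_{n+1},A_n)^2$ over these four choices is at least
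$$\frac{\delta^2q^{2n}}2\big(\|Qu_1\|^2+\|Qu_2\|^2\big)\ge\frac{\delta^2q^{2n}}2.$$
For at least one choice, the whole ball $D_{n+1}$ is therefore farther than $\delta q^n/2$ from $A_n$.

We claim that this choice forces $T_{n+1}>T_n+\Delta$, with $\Delta=\sqrt{\delta/6}$. Otherwise Lemma \ref{return} gives $\|x(t)-x^*\|\le4q^n$ on $[T_n,T_{n+1}]$. Then \eqref{representation} places $x(T_{n+1})$ within $\frac{\Delta^2}2\cdot\frac43\cdot4q^n=\frac49\delta q^n$ of $A_n$, which is impossible.

For a deterministic rule we make this choice at every stage. For a randomized rule we choose uniformly among the four. Lemma \ref{blocks} applies with $S_n=T_n$, $a=q^2$ and $p=\frac14$, and Fubini's theorem provides a fixed objective.
\end{proof}

\section{Conclusion}
Let $r_d\sqrt\alpha$ be the supremum, over deterministic damping rules, of the infimum of $\Lambda(f)$ over $f\in\F_\alpha(\R^d)$ and all starting points. Theorems \ref{upper}, \ref{main} and \ref{plane}, with the one-dimensional restart, give
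$$r_1=\infty,\qquad\sqrt2\le r_d\le\sqrt2+C\frac{\log d}{d}\quad\text{for all }d\ge2.$$
In particular, once $d$ is large, no such rule attains on all of $\F_\alpha(\R^d)$ the exponent $2\sqrt\alpha$ which critical damping attains on quadratics.

We do not know whether $r_d=\sqrt2$ in some finite dimension, and we have not tried to optimize the exponents $31$ and $1/32$. Our proofs also use that the damping is scalar and that the rule sees $f$ only along its path. It would be interesting to know whether a rule which is given the whole objective can always stop at the minimizer, in a time depending only on $\alpha$ and $d$.

\begin{thebibliography}{99}
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4(5), 1964.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.} 27, 1983.
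\bibitem{su} W. Su, S. Boyd, E. J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. arXiv:1503.01243.
\bibitem{wilson} A. C. Wilson, B. Recht, M. I. Jordan. A Lyapunov analysis of momentum methods in optimization. arXiv:1611.02635.
\bibitem{siegel} J. W. Siegel. Accelerated first-order methods: differential equations and Lyapunov functions. arXiv preprint, 2019.
\bibitem{aujol} J.-F. Aujol, C. Dossal, A. Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{dobson} P. Dobson, J. M. Sanz-Serna, K. C. Zygalakis. On the connections between optimization algorithms, Lyapunov functions, and differential equations: theory and insights. arXiv:2305.08658.
\bibitem{pokutta} S. Pokutta, B. Stellato. The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.
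\bibitem{pasechnyuk} D. Pasechnyuk-Vilensky, M. Tak\'a\v c. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
\bibitem{muehlebach} M. Muehlebach, M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546.
\bibitem{odonoghue} B. O'Donoghue, E. Cand\`es. Adaptive restart for accelerated gradient schemes. \emph{Found. Comput. Math.} 15, 2015.
\bibitem{wang} J.-K. Wang. Frictionless Hamiltonian descent and coordinate Hamiltonian descent for strongly convex quadratic problems. arXiv:2402.13988.
\bibitem{attouch} H. Attouch, R. I. Bo\c t, E. R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. arXiv:2008.02261.
\bibitem{maier} S. Maier, C. Castera, P. Ochs. Near-optimal closed-loop method via Lyapunov damping for convex optimization. arXiv:2311.10053.
\bibitem{fu} Q. Fu, A. Wibisono. Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv:2505.12553.
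\bibitem{nemirovski} A. S. Nemirovski, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{droritaylor} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity} 68, 2022.
\bibitem{drori} Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360.
\bibitem{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{Advances in Neural Information Processing Systems} 29, 2016.
\end{thebibliography}

\end{document}
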